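# Solving Discounted MDPs in Nearly Square-Root-Horizon Time With Advantage Feedback and Local Corrections

Claude

*Autonomous unpublished manuscript*

*Abstract*—Value iteration solves a discounted Markov decision process (MDP) with $N$ nonzero transition probabilities and horizon $H=1/(1-\gamma)$ in time $\tilde O(NH)$. It has been open whether the square-root acceleration familiar from convex optimization is available for every MDP. Published accelerated methods need reversibility or a spectral condition, and variance-reduced methods remain at least linear in $H$. We introduce a randomized algorithm, annealed local policy iteration (ALPI). For every fixed $\kappa>0$, it finds an $\varepsilon$-optimal policy of any MDP in time $\tilde O(NH^{1/2+\kappa})$, with polylogarithmic dependence on $1/\varepsilon$. We compare ALPI with accelerated value iteration, variance reduction, and linear programming.

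## 1 Introduction

We study the time needed to solve a known MDP to high accuracy. The goal is to keep value iteration's linear dependence on the input size while replacing its factor $H$ by about $\sqrt H$, with no assumption on the transitions.

One step of our method has a parallel in human-in-the-loop learning. Shah et al. (2021) show that a policy-gradient learner can be given the advantage of its current policy in place of the reward. Their proof rests on the advantage having conditional mean zero. We use the same fact in planning.

ALPI (Algorithm 1) solves an entropy-regularized MDP while gradually raising the weight $\beta$ on the reward. Each added portion of reward is converted into advantage feedback, so its first-order effect vanishes. What remains is a nonnegative *correction* to the value function.

**Algorithm 1** ALPI $\langle\varepsilon\rangle$

> $\beta\gets1/H$; $x\gets\mathrm{Correct}(\beta,0)$
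>
> **while** $\beta<6H^2(1+\log|A|)/\varepsilon$:
> - $\pi\gets$ the softmax policy of $x$; $v\gets(V^\pi,Q^\pi)$
> - $\eta\gets\beta/\sqrt H$; $\beta\gets\beta+\eta$
> - $x\gets\mathrm{Correct}(\beta,\,x+\eta v)$
>
> **return** the greedy policy of $x$

Here Correct solves the regularized Bellman equation from the given starting point. The analysis has three parts. 1) A **small** correction can be computed on any region in time nearly linear in the size of that region. 2) The regions that need work can be **located** cheaply, so a large correction costs time nearly proportional to its total size. 3) Under **advantage** feedback, the corrections at each state sum to $\tilde O(\sqrt H)$ over the whole run. Theorem 6 combines these into the main result.

## 2 Background

An MDP $\langle S,A,T,R,\gamma\rangle$ has finite state and action sets, transition probabilities $T(s'\mid s,a)$, and rewards $R(s,a)\in[0,1]$. We assume $\gamma\ge1/2$, since value iteration is otherwise nearly linear. The advantage of a policy is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. A policy is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ in every state.

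Norms are sup norms, and vector inequalities are entrywise. Real arithmetic, $\exp$, $\log$, rounding, and random draws have unit cost. Fix an accuracy $\varepsilon$ and a failure probability $p$, both in $(0,1)$. "Polynomial" means polynomial in $NH/(\varepsilon p)$. The notation $\tilde O$ hides powers of its logarithm and constants depending on $\kappa$.

Randomized guarantees hold *with high probability*, meaning with any desired inverse-polynomial failure probability. We use polynomially many of them, so a union bound covers them all. The tolerance $\zeta$ is a sufficiently small inverse polynomial.

**The soft Bellman operator.** A *node* is a state or a state–action pair. Edges run from $s$ to each $(s,a)$, and from $(s,a)$ to each possible next state. Let $\deg(u)$ be one plus the number of edges at $u$, and let $\operatorname{vol}(\Omega)=\sum_{u\in\Omega}\deg(u)$. The total volume is $O(N)$. For an offset vector $b$, define

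$$
\begin{aligned}
Fx(s,a)&=b(s,a)+\gamma\sum_{s'}T(s'\mid s,a)\,x(s'),\\
Fx(s)&=b(s)+\log\Big(\frac1{|A|}\sum_a e^{x(s,a)}\Big).
\end{aligned}
$$

This operator is monotone, convex, and nonexpansive, and $F\circ F$ is a $\gamma$-contraction. Its unique fixed point $x^*$ therefore satisfies

$$\|x-x^*\|\le2H\|Fx-x\|.\tag{1}$$

We call $Fx-x$ the *residual*, and we call $x$ a *subsolution* if its residual is nonnegative. Subsolutions lie below $x^*$, and supersolutions lie above it. The fixed point is increasing in $b$. It is also convex in $b$, because an average of fixed points is a supersolution for the averaged offset.

Let $P_x$ be the Jacobian of $F$ at $x$. Its row at a pair is $\gamma T(\cdot\mid s,a)$. Its row at a state is the softmax policy $\pi(a\mid s)\propto e^{x(s,a)}$. Every principal submatrix $P$ of $P_x$ is substochastic and satisfies $\|(I-P)^{-1}\|\le2H$. We write $P_\Omega$ for the submatrix on $\Omega$.

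**Linear solver** (Cohen et al., 2018; Ahmadinejad et al., 2019). Let $P$ be substochastic, with at most $m$ rows and nonzeros, and let $\|(I-P)^{-1}\|\le2H$. Given a polynomially bounded vector $w$, one can find $z$ with $\|(I-P)z-w\|$ below any prescribed inverse polynomial in time $\tilde O(m)$, with high probability. This is the only nonelementary result we use.

## 3 ALPI Under Small Corrections

We first show that Newton's method works on any region once the error is below an absolute constant.

**Theorem 1:** Let $x$ be a subsolution with $x^*-x\le1/2$, and let $\Omega$ be a set of nodes. In time $\tilde O(\operatorname{vol}\Omega)$ we can raise $x$ on $\Omega$ to a subsolution $x'$ whose residual on $\Omega$ is at most $\zeta$. Moreover,

$$\|x^*-x'\|\le\max_{u\notin\Omega}(x^*-x)(u)+2H\zeta,\tag{2}$$

where an empty maximum is zero.

**Proof:** Let $x^\Omega$ solve the fixed-point equation on $\Omega$ and equal $x$ elsewhere. Then $x\le x^\Omega\le x^*$. Put $e=x^\Omega-x$, $\alpha=\|e\|$, $r=Fx-x$, $P=P_x$, and $G=(I-P_\Omega)^{-1}$. On $\Omega$,

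$$e=r+Pe+k,\qquad k:=F(x+e)-Fx-Pe\ge0.$$

At pairs, $k=0$. At states, the inequality $\exp(t)\le1+t+t^2$ for $|t|\le1$ gives $k(s)\le\operatorname{Var}_{a\sim\pi}\,e(s,a)$.

The function $\phi(t)=2\alpha t-t^2$ is increasing and concave on $[0,\alpha]$ and vanishes at zero. Hence, on $\Omega$,

$$\phi(e)\ge\phi(Pe)\ge P\phi(e)+k.$$

Since $\phi(e)=0$ off $\Omega$, we get $Gk\le\phi(e)\le\alpha^2\le\alpha/2$. The exact Newton increment $Gr$ leaves error $e-Gr=Gk$, so it halves the error.

To allow for inexact solves, solve $(I-P_\Omega)z=r-\zeta_0\mathbf 1$ with residual at most $\zeta_0$, and add $z_+$ to $x$. We have $z_+\le r+P_\Omega z_+$, so convexity and monotonicity show that $x$ stays a subsolution. Also $z_+\ge Gr-4H\zeta_0$. After logarithmically many steps, $x^\Omega-x'\le9H\zeta_0$. This also bounds the residual on $\Omega$, so take $\zeta_0=\zeta/(9H)$.

Finally, convexity gives $x^*-x'\le\zeta+P_{x^*}(x^*-x')$ on $\Omega$. Iterating until the walk leaves $\Omega$ proves (2). $\Box$

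## 4 ALPI Under Growing Sources

To use Theorem 1 economically, we need to know which nodes have moved. This section builds a *monitor* that answers a more general question. It tracks capped values in a fixed Markov chain while a nonnegative source vector grows.

### 4.1 Sampling From Matrix Products

**Theorem 2:** Let $M$ be an $n\times n$ substochastic matrix. Suppose products with $M$ can be computed to inverse-polynomial accuracy in time $\tilde O(m)$, where $m\ge n$. Let $\xi\le1/10$ be at least inverse polynomial. In time $\tilde O(m\xi^{-O(1)})$ we can draw a substochastic $\hat M$ with $\tilde O(\xi^{-2})$ nonzeros per row such that each fixed $z\in[0,1]^n$ satisfies $\|\hat Mz-Mz\|\le7\xi$ with high probability.

**Proof:** Add a column $\dagger$ holding the missing mass, with $z(\dagger)=0$. Set $\Gamma=(1+\log((n+1)/\xi))/\xi$ and $n_b=\lceil16\Gamma^2/\xi^7\rceil$. In one trial, independently give each column $v$ a standard exponential variable $X_v$ and a uniform bucket among $n_b$ buckets.

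Fix a row $(p_v)$ and put $w_v=p_v/X_v$. The maximizer $v^*$ of $w$ has law $(p_v)$. With probability at least $1-5\xi$, all of the following hold.

1. The smallest $X_v/p_v$, which is standard exponential, is at most $1/\xi$.
2. The next smallest exceeds it by at least $\xi$. This spacing is conditionally exponential with rate at most one.
3. Every $X_v$ is at least $\xi/(n+1)$.
4. $\sum_vw_v\le\Gamma$, by Markov's inequality on event 3.
5. The sum of $w_vw_{v'}$ over ordered pairs $v\ne v'$ sharing a bucket is at most $(\sum_vw_v)^2/(\xi n_b)$, again by Markov's inequality.

Events 1 and 2 imply that $w_{v^*}\ge\xi$ and that it exceeds every other weight by at least $\xi^3/2$. If a bucket's total exceeds its largest weight by $t$, the bucket contributes at least $t^2$ to the sum in event 5. Thus $t\le\xi^3/4$ for every bucket.

The heaviest bucket therefore contains $v^*$. Each bit of the label of $v^*$ is the weighted majority of that bit within the bucket. These comparisons tolerate errors of $\xi^3/10$. All the required sums, for all rows at once, come from $O(n_b\log(n+1))$ products with $M$. Return $\dagger$ if event 3 fails or the decoded label is invalid.

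Let $\hat M$ be the empirical matrix of $\tilde O(\xi^{-2})$ independent trials. By Hoeffding's inequality, in each row the average of $z(v^*)$ is within $\xi$ of its mean, and at most a $6\xi$ fraction of the trials fail. A union bound over rows finishes the proof. $\Box$

### 4.2 Capped Values

Let $P$ be substochastic with $I-P$ invertible. For a source $f\ge0$, the *capped value* $\psi[P,f]$ is the unique solution of

$$\psi=\min(1,\ f+P\psi).$$

It is the least expected cost of a walk that pays $f(u)$ to continue from $u$ and may instead stop for a cost of one. It is optimal to stop on $\{\psi=1\}$. Subsolutions of this equation lie below $\psi$, supersolutions lie above it, and $\psi$ increases with $f$. For $\alpha\ge1$ and $k\ge0$,

$$\psi[P,\alpha f+k]\le\alpha\,\psi[P,f]+(I-P)^{-1}k,\tag{3}$$

because the right side is a supersolution.

**Theorem 3:** Let $P'\le P''$ be two such matrices, and let $M=(I-P')^{-1}(P''-P')$. Write $\psi'=\psi[P',f]$ and $\psi''=\psi[P'',f]$. Then

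$$\psi''\le\psi[M,\psi']\le2\psi''.$$

**Proof:** We have $\psi''=\psi[P',f+(P''-P')\psi'']$. By (3), $\psi''\le\min(1,\psi'+M\psi'')$, which gives the first inequality.

For the second, split each transition of the $P''$-walk into an ordinary part $P'$ and a marked part $P''-P'$. The segment before the first marked transition is a $P'$-walk. The node $Y$ reached by that transition has subprobability law $M$.

Let $\mathcal E$ be the event that this segment hits $\{\psi''=1\}$. Let $a$ be the expected cost within the segment when we stop on that set. Then

$$\psi'\le a,\qquad\mathbb P(\mathcal E)\le a,\qquad\psi''=a+\mathbb E[\psi''(Y);\mathcal E^c].$$

For $y=\min(1,2\psi'')$, it follows that

$$\psi'+My\le a+\mathbb P(\mathcal E)+2\,\mathbb E[\psi''(Y);\mathcal E^c]\le2\psi''.$$

So $y$ is a supersolution for $\psi[M,\psi']$. $\Box$

### 4.3 The Monitor

A *monitor* is a random map from sources $f$ to vectors $g$ with entries in $[0,1]$, nondecreasing in $f$. It has *quality* $(c,\alpha)$ for $P$ if, for each fixed $f$, with high probability

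$$g\le\psi[P,f]\le c\,(g+\alpha).$$

**Theorem 4:** There is an absolute constant $C_*$, and for each integer $q\ge2$ a constant $c\ge1$, with the following property. Let $P$ be as in the linear solver, and let the polynomially bounded integer $K>2c$ satisfy $K^{q-1}\ge2H$. Then $P$ has a monitor of quality $(c,1/K)$. As $f$ increases, we can maintain its output and report every change. The total time, including construction, is $\tilde O_q(mK^{C_*})$ plus $O_q(1)$ per change to an entry of $f$.

**Proof:** Let $P_i=(1-K^{-i})P$ and $\psi_i=\psi[P_i,f]$. We build a monitor of quality $(c_i,1/K)$ for $P_i$, where $c_0=1$ and $c_{i+1}=12c_i^3$. Since $P_0=0$, the first monitor just rounds $\min(1,f)$ down to a multiple of $1/K$. The induction first improves the accuracy and then uses the gain to lengthen the horizon.

*Improving the accuracy.* Take two independent monitors for $P_i$. Give $f$ to the first and call its output $g$. Define

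$$U=\{g\ge1/K\},\qquad\theta=2c_i/K<1,\qquad f'=\mathbf 1_U+\frac{f+P_i(g\mathbf 1_U)}{\theta}.$$

Give $f'$ to the second monitor and call its output $g'$. Write $\psi'=\psi[P_i,f']$.

On $U$ we have $g\le\psi_i\le2c_ig$. Off $U$ we have $\psi_i\le\theta$, so the cap is inactive there. Hence $z=\psi_i\mathbf 1_{U^c}/\theta$ is at most one, and off $U$ it satisfies

$$z=\frac{f+P_i(\psi_i\mathbf 1_U)}{\theta}+P_iz.$$

The first term on the right lies between $f'$ and $2c_if'$. By (3), $z\le2c_i\psi'$.

In the other direction, $P_i\mathbf 1_U\le2c_if'$. Thus $\psi'\le3c_if'+P_i(\psi'\mathbf 1_{U^c})$ off $U$, which gives $\psi'\le3c_iz$ there. The two comparisons show that

$$g^+=\max\Big(g\mathbf 1_U,\ \frac{\theta g'}{3c_i}\Big)\quad\text{satisfies}\quad g^+\le\psi_i\le6c_i^3\,(g^++K^{-2}).$$

*Lengthening the horizon.* The matrix $M=(I-P_i)^{-1}(P_{i+1}-P_i)$ has row sums at most $1-1/K$. Put $\chi=\psi[M,g^+]$. Theorem 3 and (3) give

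$$\chi/2\le\psi_{i+1}\le6c_i^3\,(\chi+1/K).$$

A product with $M$ takes one linear solve. Draw $\hat M$ from Theorem 2 with fresh randomness, using $L=\lceil K\log(4K)\rceil$ and $\xi=1/(32KL)$. Starting from $z_0=0$, let $z_{l+1}$ be $\min(1,g^++\hat Mz_l)$ rounded down to a multiple of $\xi$.

The corresponding unrounded iterates for $M$ are independent of $\hat M$. Each round therefore adds at most $8\xi$ to the distance between the two sequences. The $L$th unrounded iterate is within $1/(4K)$ of $\chi$, so $\|z_L-\chi\|\le1/(2K)$. The output $\frac12(z_L-\frac1{2K})_+$ has quality $(12c_i^3,1/K)$ for $P_{i+1}$.

After $q$ rounds of this construction, (3) gives $\psi_q\le\psi[P,f]\le\psi_q+2HK^{-q}\le\psi_q+1/K$. So $c=2c_q$ suffices.

*Maintenance.* Every operation above is monotone in $f$. Each entry of $g$, $g'$, $g^+$, and $z_l$ takes $K^{O(1)}$ possible values, so it changes only that many times. When it changes, we update the sums containing it through the column lists of $P_i$ or $\hat M$. The recursion contains $O(2^q)$ monitors, and a change to a source entry passes directly to at most that many of them. This proves the time bound. $\Box$

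## 5 ALPI Under Large Corrections

We now construct the routine Correct. It is charged for the total size of the correction, even when that correction is very uneven across nodes.

**Theorem 5:** Fix $\kappa>0$. Let $x$ be a subsolution whose correction $D=x^*-x$ is polynomially bounded. With high probability we can find a subsolution with residual at most $3\zeta$ in time

$$\tilde O\Big(H^\kappa(1+\|D\|)^\kappa\Big[N+\sum_u\deg(u)D(u)\Big]\Big).$$

**Proof:** Suppose we know a bound $\mu\ge\max(1,\|D\|)$ that is tight within a factor of two. This loses only a logarithm: interleave runs for all powers of two, and accept the first output whose residual lies in $[0,3\zeta]$.

Let $r=Fx-x$. We show how to raise $x$ to a subsolution with residual at most $r/2+\zeta$. Logarithmically many repetitions then prove the theorem.

*The path.* Put $d=\lceil1/\kappa\rceil$, $B=\lceil(8\mu)^{1/d}\rceil$, and $J=B^d$. Let $x_j^*$ be the fixed point of

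$$F_j=F-\Big(1-\frac j{2J}\Big)r,\qquad0\le j\le2J.$$

This path increases from $x$ to $x^*$ and is convex in $j$. Its first $J$ increments are therefore at most $\mu/J\le1/8$. We follow it to step $J$, keeping one nondecreasing subsolution $x$.

*Parameters.* Use Theorem 4 with $q=1+\lceil C_*/\kappa\rceil$, and let $c$ be its constant. Define

$$C_{-1}=1,\qquad C_i=72cC_{i-1},\qquad\delta_i=6C_i\delta_{i-1},$$

with $\delta_{-1}$ chosen so that $\delta_{d-1}=1/32$. These constants depend only on $\kappa$. Take the least admissible $K$ with $6cC_{d-1}/K\le\delta_{-1}$, so that $K^{C_*}=O(H^\kappa)$. We require $6H\zeta\le\delta_{-1}$.

*Epochs.* For each level $i=0,\dots,d-1$, split the steps into *epochs* $(j_0,j_0+B^{d-i}]$. An epoch keeps a nondecreasing vector $g$, initially zero. Write $\bar g$ for the vector of its parent, the epoch of level $i-1$ containing it. Write $\bar C=C_{i-1}$ and $\bar\delta=\delta_{i-1}$.

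When an epoch starts, it records $y=x$ and sets $P=P_y$. Its domain $\Omega$ is the current support of $\bar g$, or all nodes at level zero. It builds a fresh monitor for $P_\Omega$.

At step $j$, let $r_j=F_jy-y\ge0$. Let $\hat r_j$ be $\min(1,r_j)$ rounded down to a power of two, or zero where $r_j<\zeta$. Let $w_u(t)=t$ if $u$ is a pair, and $w_u(t)=e^t-1$ if $u$ is a state. With $h=x-y$, the monitor's source at $u\in\Omega$ is

$$f(u)=\hat r_j(u)+\mathbf 1\{h(u)\ge\tfrac12\}+\sum_{v:\,h(v)\ge1/2}P(u,v)\,w_u(h(v))+\sum_{v\notin\Omega}P(u,v)\,\bar g(v).\tag{4}$$

This source only increases during the epoch. Let $\tilde g$ equal the monitor's output on $\Omega$ and $\bar g$ elsewhere. Set $g$ to $(\tilde g-49\bar\delta)_+/12$, rounded down to a multiple of $\bar\delta$.

Step $j$ consists of three operations.

1. Update $g$ at levels $0,\dots,d-1$, in that order.
2. Let $i$ be the least level for which $B^{d-i-1}$ divides $j$. Apply Theorem 1 to $F_j$ on the support of that level's $g$.
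3. If $j<J$, start new epochs at levels $i+1,\dots,d-1$, in that order.

After step $J$, apply Theorem 1 on all nodes.

*Invariants.* Within a level-$i$ epoch, write $\Delta=x_j^*-x_{j_0}^*$. We prove the following by induction on the step, and within a step on the level.

- (a) $g\le\min(1,\Delta)\le C_ig+\delta_i$.
- (b) At the start of the epoch, $x_{j_0}^*-y\le4\bar\delta$. After every step, $x_j^*-x\le1/8$.

Both hold initially. By (b), $0\le x_j^*-x\le1/4$ when step $j$ begins, so Theorem 1 applies.

Suppose (a) holds at step $j$. Outside the region solved in operation 2, the error is at most $\delta_i+4\bar\delta$. By (2), the error everywhere is then at most $4\delta_i$. This gives (b), including for the new epochs. It remains to prove (a).

*Removing adaptivity.* Put $E=x_j^*-y$, so that $\Delta\le E\le\Delta+4\bar\delta$ and $E-\frac14\le h\le E$. Off $\Omega$, the path rose by at most $\bar\delta$ between the start of the parent and step $j_0$. The parent's invariant therefore gives

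$$\frac{(\min(1,E)-5\bar\delta)_+}{\bar C}\le\bar g\le E+\bar\delta\qquad\text{off }\Omega.\tag{5}$$

Substitute the lower bounds for $h$ and $\bar g$ into (4) to obtain $f^-$, and the upper bounds to obtain $f^+$. Then $f^-\le f\le f^+$. Both $f^-$ and $f^+$ are determined before this monitor is drawn. By monotonicity, with high probability,

$$\tilde g\le\psi[P_\Omega,f^+],\qquad\psi[P_\Omega,f^-]\le c\,(\tilde g+1/K)\qquad\text{on }\Omega.\tag{6}$$

*Comparing capped values with $E$.* The fixed-point equation reads $E=r_j+PE$ at pairs and $E=r_j+\log(Pe^E)$ at states.

For a threshold $\tau\in\{1/2,3/4\}$, call $v$ *low* if $E(v)<\tau$, and *high* otherwise. Let $\Lambda$ be the set of low nodes in $\Omega$. For $u\in\Lambda$, define

$$
\begin{aligned}
\mathrm{hi}&=\sum_{v\text{ high}}P(u,v)\,w_u(E(v)),&
\mathrm{out}&=\sum_{v\text{ low},\ v\notin\Omega}P(u,v)E(v),\\
\ell_1&=\sum_{v\text{ low}}P(u,v)E(v),&
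\ell_2&=\log\Big(1+\sum_{v\text{ low}}P(u,v)(e^{E(v)}-1)\Big).
\end{aligned}
$$

Jensen's inequality gives $\ell_1\le\ell_2$. At a pair, $E=r_j+\ell_1+\mathrm{hi}$. At a state, $E=r_j+\log(e^{\ell_2}+\mathrm{hi})$. Since $e^{E(u)}<3$, the mean value theorem gives, in both cases,

$$E\ge r_j+\ell_1+\mathrm{hi}/3,\qquad e^E\le e^{\ell_2}+3(r_j+\mathrm{hi}).\tag{7}$$

Let $\nu=P\mathbf 1_{\Omega^c}$ be the one-step exit probability. Its expected sum along a walk confined to $\Omega$ is at most one.

First take $\tau=1/2$. On $\Lambda$, the first inequality in (7) yields

$$f^++P\mathbf 1_{\rm high}\le r_j+\mathrm{out}+4\,\mathrm{hi}+\bar\delta\nu\le12(E-P_\Lambda E)+\bar\delta\nu.$$

Consider stopping at the first high node, and sum this inequality along the walk. Together with the cap at high nodes, this gives

$$\psi[P_\Omega,f^+]\le12E+\bar\delta.\tag{8}$$

Next take $\tau=3/4$ and put $Z=(e^E-1)\mathbf 1_\Lambda\le2$. At high nodes, $w_u(E)\le2w_u(E-\frac14)$. At low nodes, $e^E-1\le2E$. On $\Lambda$, also $r_j\le2\hat r_j+\zeta$. The second inequality in (7) therefore yields, on $\Lambda$,

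$$Z\le P_\Omega Z+2\,\mathrm{out}+3(r_j+\mathrm{hi})\le P_\Omega Z+6\bar Cf^-+10\bar\delta\nu+3\zeta.$$

Apply the subsolution comparison and (3) to $Z/(6\bar C)$. At high nodes of $\Omega$ we have $f^-\ge1$, so the capped value there is one. Hence, throughout $\Omega$,

$$\min(1,E)\le6\bar C\,\psi[P_\Omega,f^-]+11\bar\delta.\tag{9}$$

Combining (5), (6), (8), and (9), we find that at every node

$$\tilde g\le12\Delta+49\bar\delta,\qquad\min(1,\Delta)\le6c\bar C\,\tilde g+12\bar\delta.$$

The first inequality gives $g\le\min(1,\Delta)$. Since $\tilde g\le12g+61\bar\delta$, the second gives $\min(1,\Delta)\le C_ig+\delta_i$. This proves (a). The final solve leaves an $F_J$-residual in $[0,\zeta]$, and so an $F$-residual in $[0,r/2+\zeta]$.

*Running time.* A node in the support of an epoch's $g$ has risen by at least $\delta_{-1}$ during that epoch. The epochs of one level are disjoint, and there are $d$ levels. The volumes of all final supports thus sum to $O(\sum_u\deg(u)D(u))$. Each epoch triggers at most $B$ solves and $B$ child monitors, all on subsets of its final support.

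The bookkeeping fits within the same bound. Store $g$ sparsely, and copy an entry of $y$ only when $x$ first changes there. Changes to $x$ and $g$ reach (4) through incoming edges, and each entry of $g$ changes $O(1)$ times. Each entry of $\hat r_j$ changes logarithmically often. Because $r_j$ is affine in $j$, these changes can be queued when the epoch starts.

Adding the level-zero monitor and the final solve, the time is

$$\tilde O\Big(J+K^{C_*}\Big[N+B\sum_u\deg(u)D(u)\Big]\Big).$$

Since $J=O(\mu)$ and $B=O(\mu^\kappa)$, the theorem follows. $\Box$

## 6 ALPI Under Advantage Feedback

Extend $R$ by zero to state nodes. Let $F^\beta$ be the operator with offset $\beta R$, and let $W(\beta)$ be its fixed point. The call $\mathrm{Correct}(\beta,\cdot)$ applies Theorem 5 to $F^\beta$.

Suppose we add $\eta$ to $\beta$ and $\eta(V^\pi,Q^\pi)$ to $x$, where $\pi$ is the softmax policy of $x$. Residuals at pairs do not change. The residual at a state grows by

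$$\log\mathbb E_{a\sim\pi}\big[e^{\eta A^\pi(s,a)}\big]\ \ge\ \eta\,\mathbb E_{a\sim\pi}\big[A^\pi(s,a)\big]=0.$$

The new reward thus reaches Correct only as advantage feedback, and its zero mean supplies the subsolution that Theorem 5 requires.

**Theorem 6:** For every fixed $\kappa>0$ and every MDP, with probability at least $1-p$, ALPI returns an $\varepsilon$-optimal deterministic policy in time

$$\tilde O\big(N\,H^{1/2+\kappa}\big).$$

It also computes $V^*$ and $Q^*$ to accuracy $\varepsilon$.

**Proof:** Let $x^\circ=(V^*,Q^*)$ and $\ell=1+\log|A|$. The residual of $\beta x^\circ$ under $F^\beta$ lies in $[-\ell,0]$. By (1),

$$\beta x^\circ-2H\ell\le W(\beta)\le\beta x^\circ.\tag{10}$$

By the implicit function theorem, $W'=R+P_WW'$. So $W'(\beta)$ is the unregularized value of the softmax policy of $W(\beta)$, and $W'\le x^\circ$. Convexity and $W(0)=0$ give $W'(\beta)\ge W(\beta)/\beta$. Therefore

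$$0\le\sigma(\beta):=x^\circ-W'(\beta)\le2H\ell/\beta.\tag{11}$$

The first call to Correct starts from the subsolution $0$ and has correction at most one. The loop then runs $n=\tilde O(\sqrt H)$ times, with $\eta_k=\beta_k/\sqrt H$ and $\beta_{k+1}=\beta_k+\eta_k$.

We implement policy evaluation by solving $(I-P_x)v=R-\zeta\mathbf 1$ with residual at most $\zeta$. Then $v\le R+P_xv$, and convexity gives

$$F^{\beta+\eta}(x+\eta v)\ge F^\beta x+\eta(R+P_xv)\ge x+\eta v.$$

So every call starts from an exact subsolution.

By (1), $\|x-W(\beta_k)\|\le6H\zeta$ at the start of iteration $k$. The rows of $P_x$ and $P_{W(\beta_k)}$ then differ by $O(H\zeta)$ in $\ell_1$ norm, so $\|v-W'(\beta_k)\|=O(H^3\zeta)$. For small enough $\zeta$, the correction in iteration $k$ satisfies

$$D_k\le W(\beta_{k+1})-W(\beta_k)-\eta_kW'(\beta_k)+1\le\eta_k(\sigma_k-\sigma_{k+1})+1,$$

where $\sigma_k=\sigma(\beta_k)$. Summation by parts and (11) give, at every node,

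$$\sum_{k<n}\beta_k(\sigma_k-\sigma_{k+1})\le\beta_0\sigma_0+\sum_{k=1}^{n-1}(\beta_k-\beta_{k-1})\sigma_k\le2H\ell\Big(1+\frac n{\sqrt H}\Big).$$

Dividing by $\sqrt H$ shows that $\sum_kD_k\le2\ell(\sqrt H+n)+n=\tilde O(\sqrt H)$.

Use Theorem 5 with exponent $\kappa/2$. Since each $\|D_k\|=\tilde O(\sqrt H)$, the total time is

$$\tilde O\Big(H^\kappa\Big[nN+\sum_u\deg(u)\sum_kD_k(u)\Big]\Big)=\tilde O\big(NH^{1/2+\kappa}\big).$$

At termination, (10) gives $\|x/\beta-x^\circ\|\le3H\ell/\beta\le\varepsilon/(2H)$. Every greedy action therefore has optimal advantage at least $-\varepsilon/H$, and the greedy policy is $\varepsilon$-optimal. $\Box$

## 7 Comparison With Other Algorithms

We now compare Theorem 6 with published methods. Write $n_A=|S||A|$.

### 7.1 Accelerated Value Iteration

Goyal and Grand-Clément (2023) and Akian et al. (2022) accelerate value iteration under reversibility or restrictions on eigenvalues. Lee and Ryu (2023) identify general acceleration as an open problem. Their anchored method improves the Bellman residual on every MDP, but it does not improve the rate at which the distance to $V^*$ shrinks.

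The lower bounds of Goyal and Grand-Clément and of Lee and Ryu concern iterates confined to the span of earlier Bellman residuals. They do not apply to ALPI, which solves linear systems and works on selected regions.

### 7.2 Variance Reduction

Sidford et al. (2018) obtain time $\tilde O(N+n_AH^3)$. Jin et al. (2024) improve this to $\tilde O(N+n_AH^2)$. Combining the latter with the reduction to shorter horizons of Jin et al. (2025) gives $\tilde O(N+\sqrt{Nn_A}\,H)$.

These are the closest earlier results, and all are at least linear in $H$. ALPI improves on them once $H^{1-2\kappa}$ exceeds the average row support $N/n_A$ by more than logarithmic factors. For sparse transitions, the improvement is from $n_AH$ to $n_AH^{1/2+\kappa}$. For dense rows and short horizons, they remain faster.

### 7.3 Linear Programming

Interior-point methods depend only polylogarithmically on $H$. They run in time $\tilde O(N\sqrt{|S|}+|S|^{2.5})$ (Lee and Sidford, 2014) or $\tilde O(n_A|S|+|S|^{2.5})$ (van den Brand et al., 2021). These bounds are superquadratic in the number of states, so they are preferable only when the horizon is long relative to the model.

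### 7.4 Related Techniques

Several ingredients of ALPI come from earlier work. Replacing rewards by advantages is a form of potential-based shaping (Ng et al., 1999). Local quadratic convergence of soft policy iteration was shown by Cen et al. (2022), and Theorem 1 uses a total-variance argument in the manner of Azar et al. (2013). Theorem 2 adapts the random scaling used in streaming samplers (Andoni et al., 2011). The change of variables to $e^E$ follows Todorov (2006).

A convexity argument related to Theorem 6 gives square-root-length cooling schedules for partition functions (Štefankovič et al., 2009). Updating only the coordinates that have moved is the idea behind prioritized sweeping (Moore and Atkeson, 1993) and behind dynamic electrical flows on undirected graphs (Gao et al., 2021). Our main additions are the monitor for arbitrary directed chains and the output-sensitive solver built on it.

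## 8 Conclusion

We showed that every discounted MDP can be solved to high accuracy in time $\tilde O(NH^{1/2+\kappa})$, for any fixed $\kappa>0$. Advantage feedback keeps the corrections nonnegative and small in total, and monitors let us pay for them only where they occur.

The result is asymptotic and uses real arithmetic, and its constants grow very quickly as $\kappa$ shrinks. We have not removed the factor $H^\kappa$, and we prove no lower bound on running time. Whether the horizon exponent can go below $1/2$ remains open.
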